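# A Short Proof of Safe Stabilization of the Stefan Problem with High-Order Moving Boundary Dynamics by Energy Balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Koga and Krstic on exponential stabilization, in the $H^1$ norm, of the one-phase Stefan problem with a second-order moving boundary. We keep their control law with gains $0<c_1\le c_2$. We assume that initially the liquid is at or above the melting temperature, the interface is not receding, and the heat flux is positive. By energy balance, one scalar quantity decreases at a rate equal to the scaled heat flux plus the interface velocity. Its square, added to a standard energy of the heat equation, is a strict Lyapunov functional. The proof uses no backstepping target system, matrix Lyapunov equation, or exponential weight, and it dispenses with one gain restriction of the original theorem. Under ordered gains and analogous sign conditions, it extends to an interface driven through any finite chain of first-order lags.

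## I. Introduction

The Stefan problem describes melting by a heat equation on a domain whose boundary moves with the liquid-solid interface. Its applications in control range from additive manufacturing to polar ice [1]. For the classical model, in which the interface obeys a first-order law, boundary feedback has been designed by enthalpy methods [2], geometric control [3], and PDE backstepping [4]. The backstepping design has been extended to sampled-data control [5] and to actuator dynamics [6]. A recurring requirement is safety: the liquid must not fall below the melting temperature.

Koga and Krstic [7] introduced a second-order law for the interface and proved that an explicit feedback is safe and exponentially stabilizing. Their proof maps the plant to a target system and solves a matrix Lyapunov equation with a free parameter. It then makes a second matrix positive definite by taking that parameter large, which costs a gain restriction beyond the one needed for safety. Finally, it removes a term of the form $\dot sV$ with the weight $e^{-as(t)}$ of [4]. Their later work on trajectory tracking [8] follows a similar scheme. We know of no other proof of the stability theorem in [7].

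This paper replaces those steps by one observation. After a linear profile is subtracted from the temperature, the heat equation is forced only by the heat flux and the interface velocity. Both are nonnegative, and their sum, suitably scaled, is the rate of decrease of a quantity comparable to the distance to the setpoint. The contributions are (i) a two-term Lyapunov proof of [7, Theorem 1], (ii) the same conclusion for all gains and initial data allowed by the safety conditions of [7], and (iii) an extension to chains of first-order lags with ordered gains, nonnegative initial states, and positive initial flux.

Several ingredients are borrowed. The model, the control law, and the positivity argument of Section III-B come from [7]. The energy balance appears in [4] and, with the inertial term, in [8]. The energy deficit is used as a barrier function in [6], and the $H^1$ identity on the moving domain is used in [4]. Subtracting a profile to homogenize a boundary condition is a textbook device, as are linear Lyapunov functions for positive systems [9]. We prove every fact that we take from these works. The only quoted results are standard theorems on semilinear parabolic equations [10], used for local well-posedness.

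Section II states the problem. Section III derives the energy balance and safety. Section IV states and proves the main theorem. Section V revisits the example of [7], Section VI treats higher orders, and Section VII concludes.

## II. Problem

The liquid occupies $[0,s(t)]$ and has temperature $T(x,t)$. With positive constants $\alpha,\beta,k,\varepsilon$ and melting temperature $T_{\rm m}$, the model is

$$T_t=\alpha T_{xx},\qquad 0<x<s(t),\quad t>0,\tag{1}$$

$$-kT_x(0,t)=q_{\rm c}(t),\qquad T(s(t),t)=T_{\rm m},\tag{2}$$

$$\varepsilon\ddot s(t)=-\dot s(t)-\beta T_x(s(t),t),\tag{3}$$

with $T(\cdot,0)=T_0$, $s(0)=s_0$, and $\dot s(0)=v_0$. For a setpoint $s_{\rm r}$, the control law of [7] is

$$q_{\rm c}=-\frac{kc_2}{\alpha}\int_0^{s}(T-T_{\rm m})\,dx-\frac k\beta\big(c_1(s-s_{\rm r})+c_2\varepsilon\dot s\big).\tag{4}$$

**Assumption 1.** The data satisfy $s_0>0$, $v_0\ge0$, $T_0\in H^1(0,s_0)$, $T_0\ge T_{\rm m}$, and $T_0(s_0)=T_{\rm m}$.

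**Assumption 2.** The gains satisfy $0<c_1\le c_2$, and $q_{\rm c}(0)>0$.

These assumptions follow from the hypotheses of [7, Theorem 1]. That theorem imposes Assumption 1 with $T_0\in C^1$, together with

$$s_{\rm r}>\underline s_{\rm r}:=s_0+\varepsilon v_0+\frac\beta\alpha\int_0^{s_0}(T_0-T_{\rm m})\,dx,\tag{5}$$

$$0<c_1\le c_2<c_1+c_1\frac{s_{\rm r}-\underline s_{\rm r}}{\underline s_{\rm r}-s_0},\tag{6}$$

where the last bound is $+\infty$ if $\underline s_{\rm r}=s_0$. Since $\frac\beta kq_{\rm c}(0)=c_1(s_{\rm r}-s_0)-c_2(\underline s_{\rm r}-s_0)$, conditions (5)–(6) are equivalent to Assumption 2. The theorem in [7] also requires

$$c_2-c_1<\frac{\alpha(1+\varepsilon c_1)}{12s_{\rm r}^2-\alpha\varepsilon}\qquad\text{if }12s_{\rm r}^2>\alpha\varepsilon,\tag{7}$$

which we do not assume.

A *solution* on $[0,t_*)$ has a positive interface $s\in C^1([0,t_*))\cap C^2((0,t_*))$, and its rescaled profile $y\mapsto T(ys(t),t)$, $0<y<1$, belongs to

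$$C([0,t_*);H^1)\cap C^1((0,t_*);H^1)\cap C((0,t_*);H^2).$$

Such a solution is classical for $t>0$. We write $\|\cdot\|$ for the norm of $L^2(0,s(t))$.

**Lemma 1.** *Under Assumptions 1–2, the system (1)–(4) has a unique solution on a maximal interval $[0,t_*)$. If $s$, $1/s$, $\dot s$, and $\|T_x\|$ are bounded on this interval, then $t_*=\infty$.*

The proof is independent of the stability analysis and is given in the Appendix.

## III. Closed-Loop Properties

### A. Energy Balance

Define

$$u=\beta(T-T_{\rm m}),\qquad q=\frac\beta kq_{\rm c},\qquad g=s_{\rm r}-s,\qquad E=\varepsilon\dot s+\frac1\alpha\int_0^su\,dx.$$

Thus $g$ is the gap to the setpoint and $E$ is the stored energy. The plant and the control law become

$$u_t=\alpha u_{xx},\qquad u_x(0,t)=-q,\qquad u(s,t)=0,\qquad \varepsilon\ddot s=-\dot s-u_x(s,t),\tag{8}$$

$$c_1g=q+c_2E.\tag{9}$$

By (8), $\frac{d}{dt}\frac1\alpha\int_0^su\,dx=u_x(s,t)+q$. Adding the interface equation, and then differentiating (9), gives

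$$\dot E=q-\dot s,\qquad \dot q=-c_2q+(c_2-c_1)\dot s.\tag{10}$$

To make the boundary conditions homogeneous, set $z=u-(s-x)q$. Then

$$z_t=\alpha z_{xx}-f,\qquad z_x(0,t)=z(s,t)=0,\qquad f:=(s-x)\dot q+q\dot s.\tag{11}$$

### B. Positivity of the Boundary Control

**Proposition 1.** *Under Assumptions 1–2, the following hold on $[0,t_*)$:*

$$u\ge0,\qquad 0<q\le c_1g,\qquad 0\le\varepsilon\dot s\le E\le g,\qquad s_0\le s<s_{\rm r}.\tag{12}$$

*Proof.* Let $[0,t_1)\subseteq[0,t_*)$ be the largest initial interval on which $q>0$. On $(0,t_1)$, the function $u_-=\min\{u,0\}$ satisfies

$$\frac12\frac d{dt}\|u_-\|^2=\alpha q\,u_-(0,t)-\alpha\|\partial_xu_-\|^2\le0.$$

Since $u_-$ vanishes initially, $u\ge0$. As $u(s,t)=0$, this gives $u_x(s,t)\le0$. By (8), $e^{t/\varepsilon}\dot s$ is nondecreasing, so $\dot s\ge0$. Now (10) yields $q(t)\ge q(0)e^{-c_2t}$ on $[0,t_1)$, and continuity forces $t_1=t_*$. The remaining bounds follow from the definition of $E$, from (9), and from $c_1\le c_2$. ∎

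In particular, the interface stays inside any material of length $L\ge s_{\rm r}$.

## IV. Lyapunov Analysis

The theorem in [7] is phrased in terms of $X=(s-s_{\rm r},\dot s)^\top$ and a backstepping variable $w$. With the kernels chosen in [7, (18), (23), (28), (29)], this variable is given by

$$\beta w(x,t)=u(x,t)+\frac{c_2}\alpha\int_x^s(y-x)u(y,t)\,dy-(s-x)(c_1g-c_2\varepsilon\dot s).\tag{13}$$

We need $w$ only to express the result in the same form. Let

$$\Phi=\|w\|^2+\|w_x\|^2+X^\top X,\qquad \Psi=\|T-T_{\rm m}\|^2+\|T_x\|^2+X^\top X.$$

**Theorem 1.** *Under Assumptions 1–2, the system (1)–(4) has a unique solution for all $t\ge0$, and it satisfies (12). There are constants $M,b>0$, depending only on $\alpha,\beta,\varepsilon,c_1,c_2,s_{\rm r}$, such that*

$$\Phi(t)\le M\Phi(0)e^{-bt},\qquad \Psi(t)\le M\Psi(0)e^{-bt},\qquad t\ge0.\tag{14}$$

*Proof.* Write $A\lesssim B$ if $A\le CB$ with $C$ depending only on the six listed parameters. We use (12) throughout. We also use Poincaré's inequality $\|\psi\|\le s_{\rm r}\|\psi_x\|$, valid when $\psi$ vanishes at one end of $[0,s]$.

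*Step 1: a decreasing scalar.* Set

$$R=2g-E,\qquad p=q+\dot s.$$

Here $R$ is the gap $g$ plus the energy deficit $g-E$. By (10) and (12),

$$\dot R=-p,\qquad g\le R\le2g,\qquad 0\le p\lesssim R.\tag{15}$$

Substituting $u=z+(s-x)q$ into (9) gives

$$c_1g=q+c_2\varepsilon\dot s+\frac{c_2}{\alpha}\Big(\frac{s^2q}{2}+\int_0^sz\,dx\Big),\qquad\text{so}\qquad R\lesssim p+\|z_x\|.\tag{16}$$

*Step 2: the Lyapunov functional.* Since $|\dot q|\le c_2p$ and $q\le c_1s_{\rm r}$, the forcing in (11) satisfies $|f|\lesssim p$. By (15), there is therefore a constant $\lambda>0$, depending only on the parameters, such that $\|f\|^2\le\alpha\lambda Rp$.

Differentiating $z(s(t),t)=0$ gives $z_t=-\dot sz_x$ at $x=s$. Integration by parts, followed by Young's and Poincaré's inequalities, yields

$$\begin{aligned}\frac d{dt}\|z_x\|^2&=-\dot s\,z_x(s,t)^2-2\int_0^sz_{xx}(\alpha z_{xx}-f)\,dx\\&\le-\alpha\|z_{xx}\|^2+\frac1\alpha\|f\|^2\\&\le-\frac\alpha{s_{\rm r}^2}\|z_x\|^2+\lambda Rp.\end{aligned}$$

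Define

$$V=\|z_x\|^2+\lambda R^2.\tag{17}$$

Since $\frac d{dt}R^2=-2Rp$, we obtain

$$\dot V\le-\frac\alpha{s_{\rm r}^2}\|z_x\|^2-\lambda Rp.$$

By (16) and (15), $V\lesssim\|z_x\|^2+p^2\lesssim\|z_x\|^2+Rp$. Hence $\dot V\le-bV$ for some $b>0$, and $V(t)\le V(0)e^{-bt}$ on $[0,t_*)$.

*Step 3: comparison of norms.* The definition of $z$, and (13) combined with (9), give

$$u_x-z_x=-q,\qquad \beta w_x-z_x=\frac{c_2}\alpha\int_0^xu\,dy\in[0,c_2E].$$

By (9), both differences are at most $c_1g$ in absolute value. Moreover, $u$ and $w$ vanish at $x=s$, and $0\le\varepsilon\dot s\le g\le R\le2g$. Thus each of $\Phi$, $\Psi$, and $V$ is bounded above and below by positive constant multiples of $\|z_x\|^2+g^2$. This proves (14) on $[0,t_*)$.

Finally, $\Psi$ is bounded and $s_0\le s<s_{\rm r}$, so $t_*=\infty$ by Lemma 1. ∎

## V. Example

The simulation in [7] uses zinc, for which $\alpha\approx4.5\times10^{-5}\ {\rm m^2/s}$ and $\beta/\alpha\approx3.5\times10^{-3}\ {\rm K^{-1}}$. It takes $\varepsilon=20$ s, $s_0=0.1$ m, $s_{\rm r}=0.2$ m, $v_0=0$, and $T_0-T_{\rm m}=10(1-x/s_0)$ K, with gains $c_1=0.1\ {\rm s^{-1}}$ and $c_2=0.2\ {\rm s^{-1}}$.

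For these values, (7) limits $c_2-c_1$ to about $2.8\times10^{-4}\ {\rm s^{-1}}$, so the simulated gains lie outside the range of [7, Theorem 1]. On the other hand, $\underline s_{\rm r}-s_0\approx1.7$ mm, and Assumption 2 admits $c_2$ up to about $5.7\ {\rm s^{-1}}$. Theorem 1 therefore covers the convergence observed in that simulation.

## VI. Higher-Order Moving Boundary Dynamics

Let $n\ge1$ and $\varepsilon_1,\dots,\varepsilon_n>0$. Replace (3) by

$$\dot s=h_1,\qquad \varepsilon_i\dot h_i=-h_i+h_{i+1}\quad(1\le i\le n),\qquad h_{n+1}:=-u_x(s,t),\tag{18}$$

and replace (4) by

$$q=a_0g-\sum_{i=1}^na_i\varepsilon_ih_i-\frac{a_n}\alpha\int_0^su\,dx.\tag{19}$$

Solutions are defined as before, with $h_1,\dots,h_n$ continuous for $t\ge0$ and $C^1$ for $t>0$.

**Theorem 2.** *Let $s_0$ and $T_0$ be as in Assumption 1. Suppose that $h_1(0),\dots,h_n(0)\ge0$, that $0<a_0\le a_1\le\dots\le a_n$, and that $q(0)>0$. Then (1), (2), (18), (19) have a unique solution for all $t\ge0$. It satisfies $T\ge T_{\rm m}$, $q_{\rm c}>0$, $\dot s\ge0$, and $s_0\le s<s_{\rm r}$. Moreover,*

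$$\Psi_n:=\|T-T_{\rm m}\|^2+\|T_x\|^2+g^2+\sum_{i=1}^nh_i^2$$

*obeys $\Psi_n(t)\le M\Psi_n(0)e^{-bt}$, with $M,b>0$ depending only on the model parameters, the gains, and $s_{\rm r}$.*

*Proof.* The analogue of Lemma 1 is proved in the Appendix. Put $E=\sum_{i=1}^n\varepsilon_ih_i+\frac1\alpha\int_0^su\,dx$. In place of (10), telescoping gives

$$\dot E=q-\dot s,\qquad \dot q=-a_nq+\sum_{i=1}^n(a_i-a_{i-1})h_i.\tag{20}$$

While $q>0$, the proof of Proposition 1 gives $u\ge0$ and $h_{n+1}\ge0$. Then (18) gives $h_n\ge0,\dots,h_1\ge0$ in turn. Hence $\dot q\ge-a_nq$, and $q$ stays positive. By (19), $a_0g\ge q+a_0E$, so $0<q\le a_0g$ and $0\le\varepsilon_ih_i\le E\le g$.

Now set

$$R=(n+1)g-E-\sum_{i=1}^n(n-i)\varepsilon_ih_i,\qquad p=q+\sum_{i=1}^nh_i.$$

Equations (18) and (20) give $\dot R=-p$. The sum in $R$ lies in $[0,(n-1)E]$, so $g\le R\le(n+1)g$ and $p\lesssim R$. Substituting $u=z+(s-x)q$ into (19) gives $R\lesssim p+\|z_x\|$, and (20) gives $|f|\lesssim p$. Step 2 therefore applies unchanged. Since $|u_x-z_x|\le a_0g$, the functionals $V$ and $\Psi_n$ are comparable as in Step 3. Decay and global existence follow. ∎

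The third-order controller of [7, Section VI] is the case $n=2$ with

$$a_0=c_1,\qquad a_1=c_2-\frac{\varepsilon_2}{\varepsilon_1}(c_3-c_2),\qquad a_2=c_3.$$

The gain condition then reads $c_1>0$ and $c_2\le c_3\le c_2+\frac{\varepsilon_1}{\varepsilon_2}(c_2-c_1)$, which is among the safety conditions imposed there. For data as in Theorem 2, the additional stability restriction on $c_3$ outlined in [7] is unnecessary.

## VII. Conclusion

This paper has shown that the conditions of [7] which make the feedback (4) safe also make it exponentially stabilizing in $H^1$. The proof combines the identity $\dot R=-(q+\dot s)$ with a single energy estimate for the heat equation, and it carries over to chains of first-order lags with ordered gains. It depends on the signs of the heat flux and the interface velocity, and so does not address $c_2<c_1$ or a negative initial flux.

## Appendix: Proof of Lemma 1

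We use the following standard result [10, Theorems 3.3.3, 3.3.4, 3.5.2].

> Let $\mathcal A$ be a self-adjoint operator on a Hilbert space $\mathcal X$, bounded below by a positive constant, and let $\mathcal V=D(\mathcal A^{1/2})$. Let $F:[0,\infty)\times\mathcal V\to\mathcal X$ be Lipschitz on bounded sets. For each $Y(0)\in\mathcal V$, the equation $Y_\tau+\mathcal AY=F(\tau,Y)$ has a unique maximal solution in $C([0,\tau_*);\mathcal V)\cap C^1((0,\tau_*);\mathcal V)\cap C((0,\tau_*);D(\mathcal A))$. If this solution is bounded in $\mathcal V$, then $\tau_*=\infty$.

Fix the domain by Landau's substitution [11], $Z(y,t)=z(ys(t),t)$, and take $Y=(Z,s,q)$ as the state, with $q(0)$ given by (9). By (9) and (10), $\dot s=v$ and $\dot q=\rho$, where

$$v=\frac1\varepsilon\Big(\frac{c_1(s_{\rm r}-s)-q}{c_2}-\frac s\alpha\int_0^1Z\,dy-\frac{s^2q}{2\alpha}\Big),\qquad \rho=-c_2q+(c_2-c_1)v.$$

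In the time variable defined by $d\tau=dt/s^2$, these relations and (11) become

$$Z_\tau=\alpha Z_{yy}+svyZ_y-s^3(1-y)\rho-s^2qv,\qquad s_\tau=s^2v,\qquad q_\tau=s^2\rho,\tag{21}$$

with $Z_y(0,\tau)=Z(1,\tau)=0$.

Take $\mathcal X=L^2(0,1)\times\mathbb R^2$ and $\mathcal A=\operatorname{diag}(-\alpha\partial_y^2,1,1)$ with these boundary conditions. Then $\mathcal V=\{Z\in H^1:Z(1)=0\}\times\mathbb R^2$. The remaining terms in (21) form a continuous polynomial map from $\mathcal V$ to $\mathcal X$, so the quoted result applies.

Conversely, a solution of (21) has $s>0$, because $s_\tau=(sv)s$. We may thus return to the time $t=\int_0^\tau s^2$. The function $u=z+(s-x)q$ satisfies the heat equation and the boundary conditions in (8). The relation $\dot s=v$ is (9), and it gives $\dot s(0)=v_0$. Differentiating (9) and using $\dot q=\rho$ gives $\dot E=q-\dot s$, which is equivalent to the interface equation. The two problems are therefore equivalent.

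Under the bounds in Lemma 1, $Y$ is bounded in $\mathcal V$, so $\tau_*=\infty$. Since $s$ is bounded away from zero, $t_*=\int_0^\infty s^2\,d\tau=\infty$. ∎

For (18)–(19), append $h_1,\dots,h_{n-1}$ to $Y$, solve (19) for $h_n$, put $v=h_1$, and take $\rho$ from (20). The nonlinearity is again polynomial, and differentiating (19) recovers the equation for $h_n$. The same proof applies, with $h_1,\dots,h_n$ in place of $\dot s$ in the continuation criterion.

*Remark.* Our solution class contains every classical solution with the given data. Along such a solution, (3) and (10) show that $s,\dot s,q,\dot q$ are continuous for $t\ge0$ and $C^1$ for $t>0$. With these functions as given coefficients, the first equation of (21) is linear. Its mild solution exists by contraction and is continuous in $H^1$. It has the required regularity for $\tau>0$ by the quoted result, applied on compact intervals of positive times. It coincides with the classical solution by the maximum principle.
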